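# Multilayer Spectral Graph Clustering under Heavy-Tailed Noise: The Exact Range of the Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex layer aggregation reduces the clustering of a multilayer graph to spectral clustering of one weighted graph. Chen and Hero described a phase transition for this method when arbitrary clusters are joined by random edges whose weights have a bounded fourth moment. This paper determines how far that assumption can be relaxed. Let $\mu(x)$ be the mean of an aggregated between-cluster weight truncated at $x$. We show that one critical level serves all signals if and only if $\mu(x^2)/\mu(x)\to1$, a condition that allows an infinite mean. Just beyond this condition, no finite signal-to-noise ratio $\Gamma$ guarantees vanishing error. For two equal clusters we find the exact exponent of the worst-case error, which is $e^{-(2+o(1))\Gamma}$ when the weights have tail $1/x$. The analysis rests on a deterministic equivalent for the Laplacian, valid for every signal, in which each noise edge is truncated at a conductance set by the signal.

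## 1. Introduction

Multilayer graphs record several relations on one node set, and their edge weights often measure counts, volumes or inverse distances. Such weights can be heavy-tailed. Multilayer spectral graph clustering (SGC) forms a convex combination of the layers and applies K-means to the low eigenvectors of its Laplacian. Chen and Hero [1] analyze it with arbitrary within-cluster edges (the signal) and random between-cluster edges (the noise). They describe a critical noise level that divides a reliable regime from an unreliable one. Their noise has a bounded fourth moment, which the journal version [2] lists as a requirement of the analysis.

This paper identifies the noise distributions for which such a transition exists. Specifically, a second moment is necessary and sufficient for the almost sure transition at the mean noise level. For convergence in probability, the exact condition is weaker than a first moment. We also determine what happens just past this condition. The noise felt by a node then depends on how firmly the signal holds that node, so strengthening a cluster can increase its exposure to noise. We use this effect to construct signals on which SGC misclassifies a positive fraction of nodes at any finite signal-to-noise ratio, and we prove that their error exponent is optimal.

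## 2. Related Work

The closest results are those of [1, 2] and their single-layer predecessors [3, 4]. Huang, Weng and Feng [5] later found the limiting error of convex aggregation in planted partition models. Bhaskara et al. [6] proved exact recovery by spectral bisection for deterministic clusters under degree and gap conditions. They also showed that extra within-cluster edges can defeat the *normalized* Laplacian. Both works concern Bernoulli edges. Heavy-tailed Markov and Laplacian matrices are studied in [7, 8], without an arbitrary signal. We know of no earlier necessary and sufficient tail condition for this model, and no earlier analysis of it with infinite-mean noise.

Several ideas used here are established. Matrix concentration scaled by effective resistance comes from Spielman and Srivastava [9]. The principle that a strong inclusion acts only through the conductance of its surroundings underlies effective medium theory [10] and the crushed ice problem [11]. Our upper bound on the error adapts the derivation of exponential moments from a Poincaré inequality [12].

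## 3. Multilayer Signal Plus Heavy-Tailed Noise Model

There are $L$ undirected layers on $n$ nodes, with common clusters $\mathcal V_1,\dots,\mathcal V_K$ of sizes $n_k\ge cn$. The numbers $L$ and $K\ge2$ are fixed. So is the layer weight vector $\mathbf w$, whose entries are nonnegative and sum to one.

The within-cluster weights are arbitrary deterministic nonnegative numbers and may depend on $n$. Since SGC is scale invariant, letting the signal grow is equivalent to scaling down the noise.

For a pair $e=(u,v)$ in different clusters, let $F_e^{(\ell)}\ge0$ be its weight in layer $\ell$, with zero meaning no edge. The aggregated weights $\xi_e=\sum_\ell w_\ell F_e^{(\ell)}$ are independent over pairs. The law of $\xi_e$ depends only on the two clusters $i,j$ containing $u,v$. It does not depend on $n$ and is not concentrated at zero. No moments are assumed. Define
$$\mu_{ij}(x)=\mathbb E\min\{\xi_e,x\}.$$
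The noise is *block-wise identical* if all these laws agree, and we then write $\xi$ and $\mu$. If the mean is finite, $\mu(x)$ tends to the aggregated noise level $t^{\mathbf w}$ of [1].

We call a truncated mean *regular* if, as $x\to\infty$,
$$\mu(x\log x)\sim\mu(x)\qquad\text{and}\qquad \mu(x^2)=O(\mu(x)).$$
This holds whenever $\mu(x^2)\sim\mu(x)$. It also holds when $\mathbb P(\xi>x)\sim(\log x)^{a-1}/x$ with $a>0$, in which case $\mu(x^2)/\mu(x)\to2^a$.

## 4. Multilayer Spectral Graph Clustering under Heavy-Tailed Noise

### 4.1 Notations and mathematical formulations

Let $\mathbf a_e=\mathbf e_u-\mathbf e_v$. Sums over $e$ run over between-cluster pairs. The aggregated Laplacian is
$$\mathbf L=\mathbf H+\mathbf N,\qquad \mathbf N=\sum_e\xi_e\mathbf a_e\mathbf a_e^T,$$
where $\mathbf H$ is block diagonal and its blocks $\mathbf H_k$ are the aggregated within-cluster Laplacians. Eigenvalues $\lambda_j$ are in increasing order, and $\|\cdot\|$ is the Euclidean or operator norm.

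The columns of $\mathbf Y$ are the $K-1$ lowest orthonormal eigenvectors of $\mathbf L$ on $\mathbf 1^\perp$. SGC returns an optimal K-means partition of the rows of $\mathbf Y$. Its *error* is the fraction of misclassified nodes, minimized over relabelings.

Let the columns of $\mathbf U$ be an orthonormal basis of the cluster-wise constant vectors in $\mathbf 1^\perp$. Define
$$\Delta=\|\sin\Theta(\mathbf Y,\mathbf U)\|,\qquad \gamma=\min_k\frac{\lambda_2(\mathbf H_k)}{n_k},$$
where $\Theta$ contains the principal angles. The limit $\Delta\to0$ expresses the cluster-wise separability of [1]. The limit $\Delta\to1$ means that $\mathbf Y$ loses a cluster direction entirely. We call $\gamma$ the *signal level*.

Put $\mathbf L_\times=\sum_e\mathbf a_e\mathbf a_e^T$. On $\mathbf 1^\perp$, the matrix $\mathbf H+t\mathbf L_\times$ has eigenvalues
$$nt\ \text{ on the columns of }\mathbf U,\qquad \lambda_j(\mathbf H_k)+(n-n_k)t\quad(j\ge2,\ k\le K).\tag{1}$$
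Thus constant noise of weight $t$ has its transition at $t=\gamma$. For $K=2$ this value lies between the bounds of [1]. For $K\ge3$ it can lie below the lower bound stated there, which averages $\lambda_2,\dots,\lambda_K$. We therefore work with $\gamma$.

A positive sequence $t_n$ is a *critical level* for the noise if, for every $\epsilon>0$ and every sequence of signals,
$$\gamma\ge(1+\epsilon)t_n\ \Rightarrow\ \Delta\to0,\qquad \gamma\le(1-\epsilon)t_n\ \Rightarrow\ \Delta\to1.\tag{2}$$
Random limits are in probability unless stated otherwise.

### 4.2 Phase transitions under block-wise identical noise

The first theorem covers every noise distribution.

**Theorem 1 (exact tail condition).** *Assume block-wise identical noise.*

*(a) A critical level exists if and only if $\mu(x^2)/\mu(x)\to1$. In that case $t_n=\mu(n)$ is a critical level.*

*(b) Suppose $\mathbb E\xi<\infty$, and nodes are added one at a time with earlier between-cluster weights retained. The limits in (2), with $t_n=\mathbb E\xi$, hold almost surely for every signal sequence if and only if $\mathbb E\xi^2<\infty$.*

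Theorem 1 (a) shows that the transition survives some infinite-mean noise, although individual edges then far outweigh the eigenvalues used by SGC. Theorem 1 (b) addresses the mode of convergence used in [1]. There the exponent four can be lowered to two and no further.

### 4.3 Clustering error beyond the tail condition

When the condition of Theorem 1 (a) fails, one might expect a large enough constant margin to restore reliability. For $\Gamma>0$, define the worst-case error
$$\mathcal E(\Gamma)=\limsup_{n\to\infty}\ \sup_{\text{signals with }\gamma\ge\Gamma\mu(n)}\mathbb E[\text{error}].$$

**Theorem 2 (worst-case error).** *Let $K=2$ and $n_1=n_2$. Suppose $\mu$ is regular and $\mu(x^2)/\mu(x)\to\rho>1$.*

*(a) $\mathcal E(\Gamma)>0$ for every finite $\Gamma$.*

*(b) As $\Gamma\to\infty$, $\mathcal E(\Gamma)=\exp\{-(I(\rho)+o(1))\Gamma\}$, where*
$$I(\rho)=4\int_0^1\frac{dy}{\rho-(2-\rho)y}=\frac{4}{2-\rho}\log\frac{\rho}{2\rho-2},\qquad I(2)=2.$$

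Theorem 2 (a) shows that the reliable regime disappears. Theorem 2 (b) combines a guarantee for all signals with a construction that attains it. The exponent diverges as $\rho\downarrow1$, in agreement with Theorem 1.

### 4.4 Effective noise under block-wise non-identical noise

Both theorems use a description of the noise felt by a given signal. Define the *conductance* of node $u$ by
$$\kappa_u=\frac1{[(\mathbf H+n\mathbf I)^{-1}]_{uu}}=\min_{x_u=1}\mathbf x^T(\mathbf H+n\mathbf I)\mathbf x.\tag{3}$$
Always $n\le\kappa_u\le n^2$. For $e=(u,v)$ between clusters $i$ and $j$, write $\kappa_e=\min\{\kappa_u,\kappa_v\}$ and $\mu_e=\mu_{ij}$. The *effective Laplacian* is
$$\bar{\mathbf L}=\mathbf H+\sum_e\mu_e(\kappa_e)\,\mathbf a_e\mathbf a_e^T.$$
Let $\bar{\mathbf Y}$ be its eigenvector matrix, defined as for $\mathbf Y$. Set
$$\nu=\max_{i\ne j}\mu_{ij}(n),\qquad b=n\nu,\qquad \mathbf G=b(\mathbf L+b\mathbf I)^{-1},\qquad\bar{\mathbf G}=b(\bar{\mathbf L}+b\mathbf I)^{-1}.$$

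**Theorem 3 (effective Laplacian).** *Suppose every $\mu_{ij}$ is regular. The following hold for every signal sequence.*

*(a) $\mathbf G\preceq\bar{\mathbf G}+o_P(1)\mathbf I$, and $\|(\mathbf G-\bar{\mathbf G})\mathbf f\|\to0$ for every deterministic sequence of unit vectors $\mathbf f$.*

*(b) $\lambda_j(\mathbf L)=\lambda_j(\bar{\mathbf L})+o_P(b)$ for $j\le K$. If $\lambda_{K+1}(\bar{\mathbf L})-\lambda_K(\bar{\mathbf L})\ge cb$ for a constant $c>0$, then $\|\sin\Theta(\mathbf Y,\bar{\mathbf Y})\|\to0$.*

*(c) If the noise is block-wise identical and $\mu(\kappa_u)\sim t_n$ uniformly in $u$, then (2) holds for this signal sequence.*

Theorem 3 has a simple interpretation. Once a noise edge outweighs the conductance of its weaker endpoint, the eigenvector moves that endpoint, and further weight has little effect. Two cases will be used repeatedly.

- **Soft nodes.** If $\mathbf H_{uu}\le n\log^Cn$, then $\kappa_u\le\mathbf H_{uu}+n$. Hence $\mu(\kappa_u)\sim\mu(n)$.
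- **Stiff nodes.** Suppose $u$ lies in a within-cluster clique of size at least $cn$ with edge weights at least $cn^2$. Keeping only this clique in (3) gives $\kappa_u\ge c'n^2$. Hence $\mu(\kappa_u)\sim\mu(n^2)$.

## 5. Examples

### 5.1 Effect of the noise tail

If $\mathbb P(\xi>x)\sim1/(x\log x)$, the mean is infinite and $\log\log n$ is a critical level.

If $\mathbb P(\xi>x)\sim1/x$, signals with only soft nodes have their transition at $\gamma=\log n$. This is half of the observed mean between-cluster weight. Signals with only stiff nodes have their transition at $2\log n$. Signals with both kinds of nodes attain the error $e^{-(2+o(1))\Gamma}$.

If $\mathbb P(\xi>x)\sim x^{-\alpha}$ with $0<\alpha<1$, the outcome can remain random. Take two clusters of size $m$ and any $z>0$. Section C gives a signal with $\gamma=zm^{2/\alpha-2}$ for which $\mathbb P(\Delta<1/2)\to\mathbb P(2Z_\alpha<z)\in(0,1)$, where $Z_\alpha$ is positive $\alpha$-stable.

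### 5.2 Effect of the layer weights

Take two clusters of size $m$ and fix $1<\Gamma<2$. In layer 1, each cluster is a clique of weight $\Gamma\log n$, and the noise has tail $1/x$. Layer 2 has no between-cluster edges. It consists of three cliques of weight $n^2$, on $\mathcal V_2$ and on the two halves of $\mathcal V_1$.

At $w_2=0$ all nodes are soft, so $\Delta\to0$. At every fixed $w_2\in(0,1)$ all nodes are stiff. The effective noise $2w_1\log n$ then exceeds $\gamma=w_1\Gamma\log n$, so $\Delta\to1$. Thus a noise-free layer destroys separability, however small its fixed weight. Under finite-mean noise, such a layer can only increase $\gamma/\mathbb E\xi$.

## 6. Conclusion

Multilayer SGC has a critical level valid for all signals exactly when $\mu(x^2)\sim\mu(x)$. For regular noise beyond this condition, the low eigenvectors follow a signal-dependent effective Laplacian, which yields the sharp worst-case error exponent for two equal clusters. The exponent for $K\ge3$, and a signal-by-signal description for non-regular noise, remain open.

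## Supplementary Material: Proofs

### A. Tools

Constants $c,C$ may change from line to line, and "w.h.p." means with probability tending to one. We use $\mathbf L_\times\preceq n\mathbf I$, the Weyl and Davis–Kahan inequalities, and the following results.

**Matrix Bernstein [13].** For independent centered symmetric $n\times n$ matrices with $\|\mathbf X_e\|\le R$ and $\|\sum_e\mathbb E\mathbf X_e^2\|\le v$,
$$\mathbb P\Big(\Big\|\sum_e\mathbf X_e\Big\|\ge\epsilon\Big)\le2n\exp\Big(-\frac{\epsilon^2}{2v+2R\epsilon/3}\Big).$$

**Feller's weak law [14, VII.7].** Suppose $x\,\mathbb P(\xi>x)/\mu(x)\to0$. Let $s_N>0$ solve $s_N=N\mu(s_N)$ and put $\hat\mu(N)=\mu(s_N)$. The mean of $N$ independent copies of $\xi$ is $(1+o_P(1))\hat\mu(N)$. Here $\mu$ and $\hat\mu$ are slowly varying, and $s_N=N^{1+o(1)}$.

**Bai–Yin [15, Lemma 2].** For an infinite i.i.d. array with finite second moment, $\max_{i\le CN}|N^{-1}\sum_{j\le N}X_{ij}-\mathbb EX_{11}|\to0$ almost surely.

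### B. Proof of Theorem 3

Iterating $\mu_e(x^2)\le C\mu_e(x)$ gives $c\le\nu\le\log^Cn$. Set $B=\nu\log^2n$. Regularity then implies
$$\max_e\mu_e(n^3)\le C\nu,\qquad \max_e\,[\mu_e(2B\kappa_e)-\mu_e(\kappa_e/B)]=o(\nu).\tag{4}$$
Since $\mathbb P(\xi_e>n^3)\le C\nu/n^3$, w.h.p. no weight exceeds $n^3$. We may therefore cap every $\xi_e$ at $n^3$.

**Step 1: truncated weights.** Let $\xi'_e=\min\{\xi_e,\kappa_e/B\}$, and define $\mathbf G_0$ as $\mathbf G$ with these weights. Put $\bar{\mathbf M}=\bar{\mathbf L}+b\mathbf I$. Because $\bar{\mathbf M}\succeq c(\mathbf H+n\mathbf I)$, we have $\mathbf a_e^T\bar{\mathbf M}^{-1}\mathbf a_e\le C/\kappa_e$. The matrices
$$\mathbf X_e=(\xi_e'-\mathbb E\xi_e')\,\bar{\mathbf M}^{-1/2}\mathbf a_e\mathbf a_e^T\bar{\mathbf M}^{-1/2}$$
therefore have norm at most $C/B$. Also $\sum_e\mathbb E\mathbf X_e^2\preceq(C/B)\mathbf I$, because $\sum_e\mathbb E\xi_e'\,\mathbf a_e\mathbf a_e^T\preceq\bar{\mathbf M}$.

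Matrix Bernstein gives $\|\sum_e\mathbf X_e\|\to0$. By (4), replacing $\mathbb E\xi'_e$ with $\mu_e(\kappa_e)$ changes the Laplacian by $o(b)$ in norm. Hence
$$\|\mathbf G_0-\bar{\mathbf G}\|\to0.\tag{5}$$
The convergence also holds in mean square, since both matrices have norm at most one. As $\mathbf G\preceq\mathbf G_0$, the first assertion of (a) follows.

**Step 2: restoring the large weights.** For $s\in[0,1]$, independently give each pair the weight $\xi_e$ with probability $s$, and $\xi'_e$ otherwise. Let $\mathbf M_s$ be the resulting Laplacian plus $b\mathbf I$. Set
$$\mathbf G_s=b\mathbf M_s^{-1},\qquad \mathbf y_s=\mathbf G_s\mathbf f,\qquad\bar{\mathbf y}=\bar{\mathbf G}\mathbf f,\qquad\varphi(s)=\mathbb E\,\mathbf f^T(\mathbf G_0-\mathbf G_s)\mathbf f.$$
Since $0\preceq\mathbf G_0-\mathbf G_s\preceq\mathbf I$, (5) gives
$$\mathbb E\|\mathbf y_s-\bar{\mathbf y}\|^2\le2\varphi(s)+o(1).\tag{6}$$
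All estimates in this step are uniform in $s$ and $e$.

Let $R_e=\mathbf a_e^T\mathbf M_s^{-1}\mathbf a_e$, and let $\chi_e$ indicate the event $1/R_e>B\kappa_e$. Choose the endpoint $u$ of $e$ with $\kappa_u=\kappa_e$. The minimizer $\mathbf x$ in (3) vanishes outside the cluster of $u$, so $|\mathbf a_e^T\mathbf x|=1$. Cauchy–Schwarz gives $1/R_e\le\mathbf x^T\mathbf M_s\mathbf x$. By (4), the right side has expectation at most $C\nu\kappa_e$. Markov's inequality yields
$$\mathbb E\chi_e\le C/\log^2n.\tag{7}$$

Let $\mathbf y^e,R^e,\chi^e$ denote $\mathbf y_s,R_e,\chi_e$ computed with the weight of $e$ set to zero. They are independent of $\xi_e$. With $h_e(x)=x/(1+xR^e)$, the Sherman–Morrison formula shows that giving $e$ weight $x$ lowers $\mathbf f^T\mathbf y^e$ by $h_e(x)(\mathbf a_e^T\mathbf y^e)^2/b$. Differentiating the polynomial $\varphi$ gives
$$\varphi'(s)=\frac1b\sum_e\mathbb E\big[(h_e(\xi_e)-h_e(\xi'_e))(\mathbf a_e^T\mathbf y^e)^2\big].$$

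We have $h_e(\xi_e)-h_e(\xi'_e)\le\min\{\xi_e-\xi'_e,1/R^e\}$. If $\chi^e=0$, the expectation of this bound over $\xi_e$ is at most $\mu_e(2B\kappa_e)-\mu_e(\kappa_e/B)=o(\nu)$. In all cases it is at most $C\nu$. Therefore
$$\varphi'(s)\le\frac Cn\sum_e\mathbb E\big[(o(1)+\chi^e)(\mathbf a_e^T\mathbf y^e)^2\big].$$

Choose a constant $x_0$ with $\mathbb P(\xi_e\le x_0)\ge1/2$ for all $e$. Since $R^e\le2/b$, Sherman–Morrison shows that on this event $|\mathbf a_e^T\mathbf y^e|\le2|\mathbf a_e^T\mathbf y_s|$ for large $n$. Also $\chi^e\le\chi_e$. By independence, we may replace $(\chi^e,\mathbf y^e)$ with $(\chi_e,\mathbf y_s)$ at the cost of a factor 8.

Now write $\mathbf y_s=\bar{\mathbf y}+(\mathbf y_s-\bar{\mathbf y})$. The vector $\bar{\mathbf y}$ is deterministic and has norm at most one. Using $\mathbf L_\times\preceq n\mathbf I$, followed by (6) and (7), we obtain
$$\varphi'(s)\le o(1)+C\max_e\mathbb E\chi_e+C\,\mathbb E\|\mathbf y_s-\bar{\mathbf y}\|^2\le o(1)+C\varphi(s).$$
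Since $\varphi(0)=0$, Grönwall's inequality gives $\varphi(1)=o(1)$. Then (6) completes the proof of (a).

**Step 3: eigenvalues and eigenvectors.** Fix $j\le K+1$. By the first assertion of (a), the $j$th largest eigenvalue of $\mathbf G$ is at most that of $\bar{\mathbf G}$ plus $o_P(1)$. The second assertion, applied to the top $j$ eigenvectors of $\bar{\mathbf G}$, gives the reverse inequality by Courant–Fischer.

Since $\mathbf H$ has nullity at least $K$, we have $\lambda_K(\bar{\mathbf L})\le Cb$. This proves the eigenvalue claim in (b). It also shows that the assumed gap of $\bar{\mathbf L}$ gives a constant gap for $\bar{\mathbf G}$. The top $K$ eigenvectors of $\bar{\mathbf G}$ have residual $o_P(1)$ under $\mathbf G$, so Davis–Kahan proves (b).

For (c), we have $t_n\asymp\nu$ and $\|\bar{\mathbf L}-\mathbf H-t_n\mathbf L_\times\|=o(b)$. Thus (a) and (b) hold with $\bar{\mathbf L}$ replaced by $\mathbf H+t_n\mathbf L_\times$. If $\gamma\ge(1+\epsilon)t_n$, then (1) and (b) give $\Delta\to0$.

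If $\gamma\le(1-\epsilon)t_n$, they give $\lambda_2(\mathbf L)\le(1-c)nt_n$ w.h.p. For the first column $\mathbf y$ of $\mathbf Y$ and any column $\mathbf f$ of $\mathbf U$,
$$\Big(\frac b{\lambda_2(\mathbf L)+b}-\frac b{nt_n+b}\Big)\mathbf y^T\mathbf f=\mathbf y^T(\mathbf G-\bar{\mathbf G})\mathbf f\to0.$$
Hence $\mathbf U^T\mathbf y\to0$ and $\Delta\to1$. ∎

### C. Proof of Theorem 1

**Sufficiency in (a).** If $\mu(x^2)\sim\mu(x)$, then $\mu$ is regular and $\mu(\kappa_u)\sim\mu(n)$ uniformly over nodes and signals. Apply Theorem 3 (c).

**Test signals.** Choose a nonempty proper subset $\mathcal A\subset\mathcal V_1$. Put weight $\gamma$ on all pairs between $\mathcal A$ and $\mathcal V_1\setminus\mathcal A$, and weight $M\ge\gamma$ on all other within-cluster pairs. Use this signal in every layer. Its level is $\gamma$.

Let $\mathbf x$ be a unit vector supported on $\mathcal V_1$ that sums to zero and is constant on each of the two parts. Fix $n$ and the noise, and let $M\to\infty$. Eigenvectors with bounded eigenvalues become constant on the cliques of weight $M$. On $\mathbf 1^\perp$, their limits are eigenvectors of the compression of $\mathbf L$ to the span of $\mathbf U$ and $\mathbf x$:
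$$\begin{pmatrix}\mathbf Q&\mathbf h\\ \mathbf h^T&\zeta\end{pmatrix},\qquad \mathbf Q=\mathbf U^T\mathbf N\mathbf U,\quad\mathbf h=\mathbf U^T\mathbf N\mathbf x,\quad\zeta=n_1\gamma+\mathbf x^T\mathbf N\mathbf x.$$
Every limit of the span of $\mathbf Y$ is the orthogonal complement of a top eigenvector of this matrix.

Let $\Lambda=\|\mathbf Q\|$. The top eigenvalue is at least $\max\{\Lambda,\zeta\}$. The two block rows of its eigenvector equation therefore give
$$\Delta\le\frac{\|\mathbf h\|}{\zeta-\Lambda}+\frac1n\ \ \text{ if }\zeta>\Lambda,\qquad 1-\Delta\le\frac{\|\mathbf h\|}{\Lambda-\zeta}+\frac1n\ \ \text{ if }\zeta<\Lambda.\tag{8}$$
Here we choose a deterministic $M=M_n$ large enough that (8) holds with probability at least $1-n^{-2}$.

Let $D_v$ be the total noise weight at node $v$, and let $S=\sum_e\xi_e$. Taking the trace of $\mathbf Q$ shows that $\Lambda\asymp S/n$. If $\mathcal A=\{u\}$, then $\mathbf x$ is proportional to $\mathbf e_u-\mathbf 1_{\mathcal V_1}/n_1$. The entries of $\mathbf U$ are $O(n^{-1/2})$, so in this case
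$$\zeta=n_1\gamma+D_u+O\Big(\frac{D_u+\Lambda}n\Big),\qquad\|\mathbf h\|\le\frac{C(D_u+\Lambda)}{\sqrt n}\le\frac{C'(\zeta+\Lambda)}{\sqrt n}.\tag{9}$$

**Necessity in (a).** Let $t_n$ be a critical level. We first show that Feller's weak law applies. Take $\mathcal A=\{u\}$ and put $\beta=n_1/n$.

Testing $\mathbf N$ on $\mathbf 1_{\mathcal V_1}-\beta\mathbf 1$ shows that the average of $D_v$ over $\mathcal V_1$ is at most $(1-\beta)\Lambda$. Hence at least a fraction $\beta/2$ of these nodes have $D_v\le(1-\beta/2)\Lambda$. By exchangeability,
$$\mathbb P\big(\Lambda\ge8nt_n,\ D_u\le(1-\beta/2)\Lambda\big)\ge\tfrac\beta2\,\mathbb P(\Lambda\ge8nt_n).$$
For $\gamma=2t_n$, the event on the left gives $\zeta\le(1-\beta/4+o(1))\Lambda$, and so $\Delta=1-o(1)$ by (8) and (9). Thus $\Lambda<8nt_n$ w.h.p. For $\gamma=t_n/2$, the event $\Lambda\le n_1t_n/4$ gives $\zeta\ge2\Lambda$, and so $\Delta=o(1)$. Its probability must also vanish. With $a_n=n^2t_n$, we conclude that
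$$ca_n\le S\le Ca_n\quad\text{w.h.p.}\tag{10}$$

Let $N_n\asymp n^2$ be the number of terms in $S$. Then $N_n\mathbb P(\xi>a_n)\to0$. Otherwise, along a subsequence, more than $C$ terms would exceed $a_n$ with probability bounded below, contrary to (10). Consequently $S=\sum_e\min\{\xi_e,a_n\}$ w.h.p., and (10) gives $N_n\mu(a_n)\ge ca_n/2$. Therefore
$$a_n\mathbb P(\xi>a_n)/\mu(a_n)\to0.$$

Also $a_n\to\infty$. Since $N_{n+1}/N_n$ is bounded, the sum for $n+1$ is stochastically dominated by a bounded number of copies of the sum for $n$. Hence $a_{n+1}\le C'a_n$ by (10). Every large $x$ thus lies in some interval $[a_n,C'a_n]$, and monotonicity gives $x\,\mathbb P(\xi>x)/\mu(x)\to0$.

Feller's law now gives $\Lambda\sim n\hat\mu(n^2)$. We compare two test signals.

- If $|\mathcal A|=\lfloor n_1/2\rfloor$, the compression of $\mathbf N$ depends only on sums of order $n^2$ weights. Hence $\|\mathbf h\|=o_P(\Lambda)$ and $\mathbf x^T\mathbf N\mathbf x\sim(n-n_1)\hat\mu(n^2)$. By (8), the transition occurs at $\gamma\sim\hat\mu(n^2)$.
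- If $|\mathcal A|=1$, then $D_u\sim(n-n_1)\hat\mu(n)$. By (8) and (9), the transition occurs at
$$\gamma\sim\hat\mu(n^2)+\frac{n-n_1}{n_1}\big(\hat\mu(n^2)-\hat\mu(n)\big).$$

Both values must be asymptotic to $t_n$, so $\hat\mu(n^2)\sim\hat\mu(n)$. For large $x$, take $n=\lfloor x^{2/3}\rfloor$. Then $s_n\le x$ and $s_{n^4}\ge x^2$, which gives
$$1\le\frac{\mu(x^2)}{\mu(x)}\le\frac{\hat\mu(n^4)}{\hat\mu(n)}\to1.$$

**Part (b).** Suppose $\mathbb E\xi^2<\infty$, and split each weight as $\min\{\xi,R\}+(\xi-R)_+$. By Bernstein and Borel–Cantelli, the Laplacian of the first parts is within $o(n)$ of its mean almost surely. The Laplacian of the second parts has norm at most twice its largest degree. By Bai–Yin, this is at most $2n(\mathbb E(\xi-R)_++o(1))$ almost surely. Letting $R\to\infty$ gives $\|\mathbf N-\mathbb E\mathbf N\|=o(n)$ almost surely. Step 3 of Section B then applies pathwise.

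Suppose instead that $\mathbb E\xi^2=\infty$. Use the test signal with $\gamma=\mathbb E\xi/2$, where $\mathcal A$ consists of the newest node of $\mathcal V_1$. The strong law gives $\Lambda\sim n\,\mathbb E\xi$ almost surely. Consider the event that the $i$th node of $\mathcal V_1$, on arrival at time $n\asymp i$, has a noise edge heavier than $3n\,\mathbb E\xi$. These events are independent. Their probabilities are at least $c\min\{1,i\,\mathbb P(\xi>Ci)\}$, and these bounds have infinite sum. Thus infinitely many occur almost surely. By (8) and (9), $\liminf\Delta=0$ almost surely, although $\gamma=\mathbb E\xi/2$. ∎

For the last example of Section 5.1, take $|\mathcal A|=1$. Then $\Lambda=2S/m$, and $S/m^{2/\alpha}$ converges in law to $Z_\alpha$. Moreover, $D_u=O_P(m^{1/\alpha})=o_P(m^{2/\alpha-1})$. The claim follows from (8) and (9).

### D. Proof of Theorem 2

Since $\mathcal E$ is nonincreasing, (b) implies (a). Throughout, $n\to\infty$ before $\Gamma\to\infty$.

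**Reduction to the effective Laplacian.** Let $m=n/2$. After forming $\bar{\mathbf L}$, divide it and $\mathbf H$ by $m\mu(n)$. In these units $\lambda_2(\mathbf H_k)\ge\Gamma$, and the effective noise weights are $c_{uv}/m$ with
$$1\le c_{uv}\le\rho_n:=\mu(n^2)/\mu(n).$$
For large $\Gamma$, comparison with (1) gives
$$2\le\lambda:=\lambda_2(\bar{\mathbf L})\le2\rho_n,\qquad\lambda_3(\bar{\mathbf L})\ge\Gamma+1.$$

Let $\mathbf y=\sqrt n\,\bar{\mathbf Y}$, and let $\mathbf z$ equal $1$ on $\mathcal V_1$ and $-1$ on $\mathcal V_2$. The eigenvector equation gives $\|\mathbf H\mathbf y\|\le C\sqrt n$. With suitable signs, this bound and Theorem 3 (b) give
$$\|\mathbf y-\mathbf z\|\le C\sqrt n/\Gamma,\qquad\|\sqrt n\,\mathbf Y-\mathbf y\|=o_P(\sqrt n).\tag{11}$$

The optimal two-valued approximation of $\sqrt n\,\mathbf Y$ is at least as close to it as $\mathbf z$ is. Its two values are therefore $\pm1+O(1/\Gamma)$ w.h.p., so K-means cuts at a point of size $O(1/\Gamma)$. For each fixed $\delta>0$ and large $\Gamma$, it follows that
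$$\frac{\#\{u:z_uy_u\le-\delta\}}n-o_P(1)\le\text{error}\le\frac{\#\{u:z_uy_u\le\delta\}}n+o_P(1).\tag{12}$$
This holds for every signal sequence, including one that approaches the supremum in $\mathcal E(\Gamma)$.

**Upper bound.** By symmetry it suffices to treat $\mathcal V_1$. Fix a small $\delta>0$ and put $d_u=m^{-1}\sum_{v\in\mathcal V_2}c_{uv}\le\rho_n$. The eigenvector equation and (11) give
$$-(\mathbf H\mathbf y)_u\le d_u(1+y_u)-\lambda y_u+C/\Gamma.$$
For $y_u\le1$ and large $\Gamma$ and $n$, the right side is at most $F(y_u)$, where
$$F(y)=\begin{cases}\delta+\rho-(2-\rho)y,&0\le y\le1,\\ \delta+\rho+3\rho|y|,&y<0.\end{cases}$$
This function is positive and $3\rho$-Lipschitz.

Set $a=2(1-\delta)\Gamma$. Define $\Psi(y)=1$ for $y\ge1-\delta$, and
$$\Psi(y)=\exp\Big(a\int_y^{1-\delta}\frac{dx}{F(x)}\Big)\quad(y<1-\delta),\qquad g(y)=\int_y^\infty\Psi'(x)^2\,dx.$$
Below $1-\delta$ we have, almost everywhere,
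$$-(\Psi^2/F)'=(2a+F')\Psi^2/F^2\ge(2a-3\rho)(\Psi')^2/a^2.$$
Integrating gives, for large $\Gamma$,
$$gF\le\frac{a^2}{2a-3\rho}\Psi^2\le(1-\delta/2)\Gamma\,\Psi^2.$$

Cauchy–Schwarz gives $(\Psi(y)-\Psi(y'))^2\le-(g(y)-g(y'))(y-y')$. Sum this over the weighted edges inside $\mathcal V_1$. With $\mathbf y$ restricted to $\mathcal V_1$, and since $g\ge0$ vanishes above $1-\delta$,
$$\Psi(\mathbf y)^T\mathbf H_1\Psi(\mathbf y)\le-g(\mathbf y)^T\mathbf H_1\mathbf y\le(1-\delta/2)\Gamma\,\|\Psi(\mathbf y)\|^2.$$

By (11), $\Psi(\mathbf y)-\mathbf 1$ is supported on at most $\delta m/4$ nodes. Since $\lambda_2(\mathbf H_1)\ge\Gamma$, the left side is at least $(1-\delta/4)\Gamma\|\Psi(\mathbf y)-\mathbf 1\|^2$. The triangle inequality now gives $\|\Psi(\mathbf y)\|^2\le C_\delta m$. Hence
$$\frac{\#\{u\in\mathcal V_1:y_u\le\delta\}}m\le C_\delta\exp\Big(-4(1-\delta)\Gamma\int_\delta^{1-\delta}\frac{dx}{F(x)}\Big).$$
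Using (12) and letting $\delta\downarrow0$ proves $\limsup_{\Gamma\to\infty}\Gamma^{-1}\log\mathcal E(\Gamma)\le-I(\rho)$.

**Construction.** Fix $q\in(0,1)$ and $\tau>I(\rho)/4$. Constants below may depend on $q,\tau,\rho$. Put
$$r=\frac{\Gamma+1}{(1-\sqrt q)^2},\qquad J=\lceil r(1-q)\tau\rceil,\qquad\pi_j=\frac{q^j}\Gamma\ \ (1\le j\le J),\qquad\pi_0=1-\sum_{j=1}^J\pi_j.$$
Split $\mathcal V_1$ into blocks $\mathcal B_0,\dots,\mathcal B_J$, with $|\mathcal B_j|=\lfloor\pi_jm\rfloor$ for $j\ge1$. Use the following signal in every layer, with weights in the original units:

- weight $(\Gamma+1)\mu(n)/\pi_0$ on all pairs inside $\mathcal B_0$;
- weight $r\mu(n)/\pi_{j-1}$ on all pairs between $\mathcal B_{j-1}$ and $\mathcal B_j$;
- weight $n^2$ on all pairs inside $\mathcal V_2$, and inside each $\mathcal B_j$ with $j\ge1$.

Thus $\mathcal V_1$ is a soft block with a chain of stiff blocks attached, and $\mathcal V_2$ is stiff.

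We first check the signal level, in normalized units. Block-wise constant vectors form an invariant subspace of $\mathbf H_1$. On its complement, the cliques give eigenvalues at least $\Gamma+1-o(1)$. For block values $f_j$, put $\psi_j=\sqrt{\pi_j}(f_j-f_0)$. The quadratic form divided by $m$ tends to
$$r\sum_{j=1}^J\pi_j(f_j-f_{j-1})^2=r\sum_{j=1}^J(\psi_j-\sqrt q\,\psi_{j-1})^2\ge(\Gamma+1)\sum_j\psi_j^2\ge(\Gamma+1)\operatorname{Var}_\pi(f).$$
Hence $\gamma\ge\Gamma\mu(n)$ for large $n$.

**The end of the chain is misclassified.** We have $c_{uv}\to1$ for $u\in\mathcal B_0$, and $c_{uv}\to\rho$ for the other $u\in\mathcal V_1$. Testing $\bar{\mathbf L}$ on $\mathbf z$ gives $\lambda=2+O(1/\Gamma)$.

The simple eigenvector $\mathbf y$ is constant on the blocks, by symmetry and (11). Take any subsequential limit as $n\to\infty$, with value $y_j$ on $\mathcal B_j$ and $y_*$ on $\mathcal V_2$. By (11), $y_0=1+O(1/\Gamma)$ and $y_*=-1+O(1/\Gamma)$. Define
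$$\Phi(y)=\rho(y-y_*)-\lambda y,\qquad\phi_j=\Phi(y_j),\qquad p_j=y_{j-1}-y_j,\qquad p_{J+1}=0.$$
As $\Gamma\to\infty$, the coefficients of $\Phi$ tend to those of $\rho-(2-\rho)y$. In particular, $\phi_0\to2\rho-2>0$.

For $1\le j\le J$, the eigenvector equation and the definition of $\Phi$ give
$$p_j=qp_{j+1}+\phi_j/r,\qquad\phi_{j-1}=\phi_j+(\rho-\lambda)p_j.$$
If $\phi_J=0$, these recursions force $\phi_0=0$. Hence $\phi_J\ne0$. Setting $\theta_j=rp_j/\phi_j$, we obtain
$$\theta_J=1,\qquad\frac{\phi_{j-1}}{\phi_j}=1+\frac{(\rho-\lambda)\theta_j}r,\qquad\theta_{j-1}=1+q\theta_j\frac{\phi_j}{\phi_{j-1}}\quad(j\ge2\text{ in the last identity}).$$

For large $\Gamma$, backward induction shows that these quantities are well defined, with $1\le\theta_j\le2/(1-q)$ and $\phi_{j-1}/\phi_j=1+O(1/r)$. Thus every $\phi_j$ is positive, and $y_j$ decreases in $j$. Summing $\theta_{j-1}=1+q\theta_j+O(1/r)$ and using $J=O(r)$ gives $\sum_j\theta_j=J/(1-q)+O(1)$. Therefore
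$$\int_{y_J}^{y_0}\frac{dy}{\Phi(y)}=(1+O(1/r))\sum_{j=1}^J\frac{p_j}{\phi_j}=\tau+O(1/\Gamma).$$

Since $\tau>I(\rho)/4$, there is a fixed $\delta>0$ such that $y_J<-\delta$ for all large $\Gamma$. By (12),
$$\mathcal E(\Gamma)\ge\frac{\pi_J}2=\exp\Big(-(1+o(1))\,\Gamma\tau\,\frac{1+\sqrt q}{1-\sqrt q}\log\frac1q\Big).$$
The factor involving $q$ tends to 4 as $q\uparrow1$. Letting also $\tau\downarrow I(\rho)/4$ proves $\liminf_{\Gamma\to\infty}\Gamma^{-1}\log\mathcal E(\Gamma)\ge-I(\rho)$. ∎
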